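# Ratio Rule Integration without Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio rules are the leading eigenvectors of a covariance matrix. The multiple source mining system of Yan, Liu et al. does not maintain eigenvalues, so it weights each local rule by its rank. We ask how much of the pooled variance any method can guarantee under this restriction. Each of $h$ commonly centered sources in $\mathbb R^d$ reports all its exact eigenvectors, in order, and its share of the total variance. The sources may be arbitrarily different. The distortion of a method is the worst-case ratio between the variance explained by the best $k$ global rules and by its own $k$ rules. We prove that the optimal deterministic distortion is $\Theta(\min\{h^2,d^{2/3}\})$ for $k=1$. For $k\ge3$ we determine it up to absolute constants for all $d$ and $h$; with sufficiently many sources it is $\Theta(\min\{d/k,\sqrt{(d/k)\ln k}\})$. For $k=2$ our bounds differ by a factor $O(\sqrt{\ln d})$. The optimal randomized distortion is determined up to constants for every $k$. We also show that if the best single rule explains a fraction $\Lambda$ of the variance, then a signed linear combination of local rules, chosen without eigenvalues, explains at least $3\Lambda^3/(2\pi^2)$. The exponent 3 is optimal among dimension-free deterministic guarantees.

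**Keywords:** Multiple Source Data Mining, Ratio Rule, Eigen System Analysis, Distortion, Plank Theorem.

## 1 Introduction

A retailer with many stores may want a few rules that summarize all its sales without collecting all its records. Ratio rules (Korn, Labrinidis et al. 1998) are such summaries. A rule such as *bread : milk : butter = 3 : 2 : 1* is a principal direction of the data, and its quality is the variance it explains.

Yan, Liu et al. (2006) mine these rules separately on each data stream and then combine them linearly. The natural weight of a local rule is its eigenvalue, which their streaming algorithm does not track. They therefore give the $i$-th rule of a source a weight proportional to $e^{-i^2/2}$, and they leave the theory of integration open. This substitution raises a question that, to our knowledge, has not been studied:

*If we know the order of the local rules but not their eigenvalues, how good can the global rules be?*

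Work on distributed Principal Component Analysis (PCA) uses different assumptions. Averaging eigenvectors (Garber, Shamir et al. 2017) or projections (Fan, Wang et al. 2019) is accurate when the sources share a principal subspace. Guarantees for dissimilar sources use the local singular values (Liang, Balcan et al. 2014) or the local covariance matrices (Fries, Reichstein et al. 2026). In our setting, averaging the leading projections can lose a factor of order $d^2$.

The closest results come from voting theory, where the loss caused by replacing utilities with rankings is called distortion (Procaccia and Rosenschein 2006). If all sources have the same eigenvectors, these act as $d$ candidates and the eigenvalues act as utilities. The optimal distortion is $\Theta(d^2)$ for choosing one candidate (Caragiannis and Procaccia 2011; Caragiannis, Nath et al. 2017). It is $\Theta(\sqrt d)$ for choosing a lottery (Boutilier, Caragiannis et al. 2015; Ebadian, Kahng et al. 2024). There are extensions to budgeted sets of candidates (Benadè, Nath et al. 2021) and to candidates with feature vectors (Ge, Kehne et al. 2026). In these models all voters rank a common list, whereas each data source ranks its own basis.

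In this paper we determine the optimal distortion for arbitrary local bases, up to constants, except in the deterministic case $k=2$. The difference between bases changes the answer. With a common basis, a unit vector acts as a lottery through its squared coordinates, so one rule achieves $O(\sqrt d)$. With arbitrary bases and many sources, the optimum for one rule is $\Theta(d^{2/3})$, while three rules achieve $\Theta(\sqrt d)$ again. Our randomized result contains the $O(\sqrt d)$ voting bound, up to its constant, as the common-basis case.

Section 2 outlines the method. Section 3 defines the problem and states the main theorem. Sections 4 and 5 give the algorithms, and Section 6 constructs datasets that prove the lower bounds. Section 7 concludes. The upper bounds are proved in the appendix.

## 2 Overview of the Proposed Integration System

The system has three parts. The first repeatedly finds a direction shared by the poorly represented local rules and turns one global rule slightly toward it. The second, used when $k\ge3$, selects the local rules to which this procedure is applied. The third adds a perturbation that protects against sources whose eigenvalues are nearly equal.

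Several ideas are borrowed. Maximizing the length of a signed sum is the device of Bang (1951), and it is equivalent to $L_1$-norm PCA (Kwak 2008; Markopoulos, Karystinos et al. 2014). Maximizing a sum of logarithms and using subharmonicity follows the proof by Ortega-Moreno (2021) of the complex plank theorem of Ball (2001). Harmonic weights, a uniform safeguard, and lower bounds in which all but one group are indifferent appear in Boutilier, Caragiannis et al. (2015). The form of the inequalities in Theorem 3 follows Ebadian, Kahng et al. (2024).

## 3 Background Knowledge for Rule Integration

Table 1 lists the notation. All projections are orthogonal.

**Table 1. Notations and definitions**

| Symbol | Meaning |
|---|---|
| $d,\ h,\ k$ | Numbers of attributes, sources and global rules, with $1\le k\le d$ |
| $C_j,\ p_j$ | Covariance of source $j$ scaled to trace 1, and its weight |
| $v_i^j,\ \lambda_i^j$ | The $i$-th unit eigenvector and eigenvalue of $C_j$, in nonincreasing order |
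| $E_i^j,\ P_r^j$ | $v_i^j(v_i^j)^T$ and $\sum_{i\le r}E_i^j$ |
| $\langle A,Q\rangle,\ Q^\perp$ | $\operatorname{tr}(AQ)$ and $I-Q$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $x_+,\ \ln^+x$ | $\max\{x,0\}$ and $\max\{\ln x,0\}$ |
| $\lesssim,\ \asymp$ | Inequality and equality up to absolute constant factors |

### 3.1 Local and Pooled Ratio Rules

Two hypotheses hold throughout the paper.

**H1:** The sources are centered at a common mean, and $p_j\ge0$ is the share of source $j$ in the total sum of squared norms. Thus $\sum_jp_j=1$, and the pooled covariance scaled to trace 1 is $C=\sum_jp_jC_j$.

**H2:** The *reports* consist of the weights $p_j$ and the exact ordered orthonormal eigenbases $v_1^j,\dots,v_d^j$. Ties may be broken arbitrarily.

The weight requires one running sum per source. Sources of weight zero are ignored. Our lower bounds also apply to methods that receive only the first few rules of each source.

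We identify $k$ orthonormal global rules with the projection $Q$ onto their span. They explain the fraction $V=\langle C,Q\rangle$ of the pooled variance. The best possible fraction is $\Lambda=\langle C,U\rangle$, where $U$ projects onto $k$ leading eigenvectors of $C$.

We use three elementary facts. Since the eigenvalues are ordered and sum to 1,

$$\lambda_i^j\le 1/i. \tag{1}$$

With $\lambda_{d+1}^j=0$, the matrix $C_j$ is the convex combination

$$C_j=\sum_{r=1}^d r(\lambda_r^j-\lambda_{r+1}^j)\,\frac{P_r^j}{r}. \tag{2}$$

Finally, for any $A\succeq0$ and any projection $Q$,

$$\langle A,U\rangle\le2\langle A,Q\rangle+2k\|Q^\perp AQ^\perp\|. \tag{3}$$

This holds because $2QAQ+2Q^\perp AQ^\perp-A=(Q-Q^\perp)A(Q-Q^\perp)\succeq0$.

### 3.2 Motivation and Problem Definition

Consider $h\ge2$ stores of equal weight, $d=h+1$ products, and $k=1$. The first rule of store $j$ is its local specialty $e_j$. Its second rule is a common staple $e_d$.

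If every spectrum is $(\frac12,\frac12,0,\dots)$, then $\Lambda=\frac12$, but every unit linear combination of the first local rules has $V=1/(2h)$. The first global rule of Yan, Liu et al. is such a combination whenever their clusters consist of rules of equal rank, as happened in their experiments. Choosing $e_d$ is not safe either, since it gives $V=0$ when every spectrum is $(1,0,\dots)$.

The leading eigenvector of $\sum_jp_jE_1^j$ also fails. If $p_1$ is slightly larger than the other weights, this eigenvector is $e_1$. If in addition $C_1=I/d$ while the other spectra are $(\frac12,\frac12,0,\dots)$, then $\Lambda/V$ is of order $d^2$. This is the familiar bad example for plurality voting.

**Definition 1:** An *integrator* maps the reports to a rank-$k$ projection. Its *distortion* is the supremum of $\Lambda/V$ over all instances satisfying H1 and H2. The infimum of the distortion over integrators is $D(d,k,h)$. Allowing a random output and replacing $V$ by its expectation defines $D^{\rm rand}(d,k,h)$.

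**Theorem 1:** Suppose that H1 and H2 hold. Put

$$R=\frac dk,\qquad L=1+\ln^+\min\Big\{k,\frac h{\sqrt R}\Big\},\qquad T=\min\{h,\ R,\ \sqrt{RL}\}.$$

Then:

(a) $D(d,1,h)\asymp\min\{h^2,d^{2/3}\}$;

(b) $D(d,k,h)\asymp T$ for $3\le k\le d$;

(c) $\min\{h,\sqrt d\}\lesssim D(d,2,h)\lesssim\min\{h,\sqrt{d\ln d}\}$ for $d\ge2$;

(d) $D^{\rm rand}(d,k,h)\asymp T$ for $1\le k\le d$.

The upper bounds are attained with an expected number of elementary real operations and eigenvector computations that is polynomial in $d$ and $h$.

The algorithms for (a)–(c) use sampling only to find objects that pass an explicit check. Every possible output satisfies the bound for all spectra consistent with the reports. Fixing one output for each set of reports therefore gives a deterministic integrator.

## 4 Rule Integration by Signs and by Steady Criteria

### 4.1 Signed Linear Combination

For one global rule, a linear combination has a strong guarantee if we use harmonic weights and optimize the signs.

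**Theorem 2:** Let $k=1$ and $1\le t\le d$. Choose signs $\xi_{ji}\in\{\pm1\}$ that maximize the length of

$$z=\sum_{j=1}^h\sum_{i=1}^t\xi_{ji}\,\frac{p_j}{i}\,v_i^j .$$

Then the rule $m=z/\|z\|$ satisfies

$$V\ge\frac{3}{2\pi^2}(\Lambda-\delta_t)_+^3,$$

where $\delta_t=1/(t+1)$ for $t<d$ and $\delta_d=0$.

The proof is in the appendix. The theorem says that if some rule explains a constant fraction of the pooled variance, then a constant number of local rules per source suffices to explain a constant fraction, whatever $d$ and $h$ are. In the store example with spectra $(\frac12,\frac12,0,\dots)$, $h=20$ and $t=2$, it gives $V=404/960\approx0.42$. Combinations of first rules give $0.025$, and the optimum is $0.5$.

We do not claim that the best signs can be found efficiently. The next algorithm avoids this search at the price of a threshold parameter.

### 4.2 The Turning Algorithm

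A *test* is a matrix $0\preceq A_x\preceq I$ with a weight $w_x>0$. We consider finite families of tests and write $W=\sum_xw_x$. Fix $0<\varepsilon\le1/3$. A projection $Q$ *neglects* test $x$ if $\langle A_x,Q\rangle\le\varepsilon$. For $Q$ of rank $q$, define

$$B(Q)=\sum_{x\text{ neglected}}w_xA_x,\qquad \Phi(Q)=\sum_xw_x\,\rho\big(\sqrt{\langle A_x,Q\rangle}\big),$$

where $\rho(t)=\ln(\varepsilon+t^2)$ if $q\ge2$ and $\rho(t)=\sqrt{\varepsilon+t^2}$ if $q=1$. The first function is the Cauchy steady criterion listed by Yan, Liu et al. We apply it to the explained part of each test and maximize.

**Table 2. Summary of the algorithm TURN**

> **Input:** tests, $\varepsilon$, a rank $q$ and a tolerance $\tau$.
>
> Start from any orthonormal $m_1,\dots,m_q$, with projection $Q$. Let $\theta=\arcsin\sqrt{\varepsilon/8}$.
>
> While $\|Q^\perp B(Q)Q^\perp\|>\tau$:
> 1. Let $u$ be a leading unit eigenvector of $Q^\perp B(Q)Q^\perp$.
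> 2. Form the $2q$ candidates in which one $m_l$ is replaced by $m_l\cos\theta\pm u\sin\theta$.
> 3. Move to the candidate with the largest $\Phi$.
>
> **Output:** $Q$, which satisfies $\|Q^\perp B(Q)Q^\perp\|\le\tau$.

**Lemma 1:** (i) For $q\ge2$, any tests, and $\tau=16W\varepsilon/q$, TURN stops within $(16q/\varepsilon)\ln(1+q/\varepsilon)$ rounds.

(ii) For $q=1$, the tests $E_i^j$ with weights $p_j/i$, and $\tau=20\sqrt\varepsilon$, TURN stops within $21/\varepsilon$ rounds.

We always use these tolerances. The intuition for the two cases is that $\ln(\varepsilon+\|y\|^2)$ is subharmonic on $\mathbb R^q$ only when $q\ge2$. The change from $\varepsilon$ to $\sqrt\varepsilon$ produces the exponent $2/3$ in Theorem 1.

## 5 Multiple Source Integration with Low Distortion

### 5.1 Selecting the Local Rules

The harmonic weights of all the local rules add up to about $\ln d$, and this total enters the tolerance of Lemma 1(i). To reduce it, we spend about half of the global rules on identifying a smaller set of local rules that still need attention. Put

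$$\ell=1+\ln^+\min\{k,h\varepsilon\}.$$

**Table 3. Summary of two-stage integration**

> **Input:** the reports, $\varepsilon$, and $k$ with $3\le k<d$.
>
> 1. Let $r_l=\min\{2^lk,d\}$. For $1\le l\le\lceil\log_2R\rceil$, *block* $l$ consists of the ranks $r_{l-1}<i\le r_l$.
> 2. Compute $Q_1$ by TURN with $q=\max\{2,\lfloor k/2\rfloor\}$, tests $2^{-l/2}P^j_{r_l}/k$ and weights $2^{-l/2}p_j$. Call block $l$ of source $j$ *active* if $Q_1$ does not neglect its test.
> 3. If $k\ge4$, let $Q_1'=Q_1$. If $k=3$, let $Q_1'$ project onto a uniformly random line in the range of $Q_1$.
> 4. Let $s_j$ be the least $s$ with $\langle P_s^j,Q_1'\rangle\ge k\varepsilon$. Let $\nu_j$ count the active blocks of source $j$ that contain a rank $i\le s_j$. If $\sum_jp_j\nu_j>10$, return to step 3.
> 5. Let $X$ contain the pairs $(j,i)$ with $i\le k$, and the pairs with $i\le s_j$ that lie in active blocks.
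> 6. Compute $Q_2$ by TURN with $q=\lceil k/2\rceil$, tests $E_i^j$ for $(j,i)\in X$, and weights $\min\{p_j/i,\ 1000\ell\varepsilon/k\}$.
>
> **Output:** a rank-$k$ projection whose range contains the ranges of $Q_1'$ and $Q_2$.

**Theorem 3:** Suppose that H1 and H2 hold. For each $0<\varepsilon\le1/3$ there is an integrator that satisfies, on every instance,

$$\Lambda\le\begin{cases}V/\varepsilon+40\sqrt\varepsilon,&k=1,\\ V/\varepsilon+34\,\varepsilon\,(1+\ln(1/\varepsilon)),&k=2,\\ 2V/\varepsilon+1400\,\ell\,\varepsilon,&k\ge3.\end{cases}$$

For $k\le2$ the integrator is one run of TURN. For $3\le k<d$ it is given by Table 3. None of these bounds depends on $d$.

### 5.2 Protection against Flat Spectra

Theorem 3 gives no information when $\Lambda$ is very small. In voting, this is repaired by mixing with the uniform lottery. An average of projections is generally not a projection, so we need the following substitute.

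**Lemma 2:** Given the reports and any rank-$k$ projection $Q_0$, one can find a rank-$k$ projection $Q$ such that

$$\langle C,Q\rangle\gtrsim\langle C,Q_0\rangle+k/d$$

simultaneously for all $C$ consistent with the reports. The construction draws at most four Gaussian matrices in expectation.

## 6 Worst-Case Datasets

We now prove the lower bounds. Each construction fixes the reports first and then chooses the spectra. The spectra contain ties and zeros. Mixing them with a small multiple of a strictly decreasing positive spectrum leaves the reports unchanged, so the same distortion bounds hold for distinct positive eigenvalues.

**Theorem 4:** (i) $D(d,1,h)\ge\min\{h^2,d^{2/3}\}/14$.

(ii) $D(d,k,h)\ge D^{\rm rand}(d,k,h)\ge T/30$ for all $1\le k\le d$.

### 6.1 Equally Spaced Rules

Part (i) is trivial for $d=1$, so let $d\ge2$. Take $q\le h$ sources of weight $1/q$ with first rules

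$$v_1^j=(\cos(\pi j/q),\ \sin(\pi j/q),\ 0,\dots,0),$$

and complete the bases arbitrarily. For any unit output $m$, some $j$ has $|m^Tv_1^j|\le\sin(\pi/(2q))$. Give this source the covariance $E_1^j$ and give the others $I/d$. Then

$$\Lambda\ge\frac1q,\qquad V\le\frac{\pi^2}{4q^3}+\frac1d. \tag{4}$$

With $q=\min\{h,\lfloor d^{1/3}\rfloor\}$ we get $\Lambda/V\ge q^2/3.5$, which proves (i).

For $d\ge q^3$, (4) gives $V\le3.5/q^3$. Letting $q$ grow shows that no integrator guarantees $V\gtrsim\Lambda^a$ with $a<3$ for all $d$ and $h$. Thus the exponent in Theorem 2 is optimal.

### 6.2 Rules Shared at Several Scales

Let $k'$ be the largest power of two with $k'\le k$. Take positive integers $g,J$ such that

$$2^{J-1}\le k,\qquad g2^{J-1}\le h,\qquad g^2J\le R. \tag{5}$$

Use $g$ groups of $2^{J-1}$ sources, all of equal weight. For each group $\gamma$ and each level $0\le l<J$, reserve a separate set of $k'$ coordinates, with projection $\Pi_{\gamma l}$. This is possible because $gJk'\le d$.

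Cut the set for $(\gamma,l)$ into $2^l$ equal pieces. Give each source in group $\gamma$ one piece, using all pieces equally often. Every source reports coordinate vectors. It lists its own pieces from level $J-1$ down to level $0$, followed by the other coordinates. The prefix ending with its level-$l$ piece has length $n_l$, where $k'2^{-l}\le n_l<2k'2^{-l}$.

In *scenario* $(\gamma,l)$, each source $j$ in group $\gamma$ has covariance $P^j_{n_l}/n_l$, and all other sources have $I/d$. The average covariance within group $\gamma$ is then

$$\bar C_{\gamma l}=\frac1{n_l}\sum_{l'\ge l}2^{-l'}\Pi_{\gamma l'}\preceq\frac1{k'}\sum_{l'\ge l}2^{l-l'}\Pi_{\gamma l'} .$$

Since $\langle\bar C_{\gamma l},\Pi_{\gamma l}\rangle\ge1/2$, every scenario has $\Lambda\ge1/(2g)$.

The $gJ$ matrices $\bar C_{\gamma l}$ sum to at most $2I/k'$. Hence, for any random output $Q$, some scenario has $\mathbb E\langle\bar C_{\gamma l},Q\rangle\le4/(gJ)$. In that scenario

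$$\mathbb EV\le\frac4{g^2J}+\frac1R\le\frac5{g^2J},$$

so the distortion is at least $gJ/10$.

If $h\le\sqrt R$, take $g=h$ and $J=1$. Otherwise take

$$J=\min\big\{\lfloor R\rfloor,\ 1+\lfloor\log_2\min\{k,h/\sqrt R\}\rfloor\big\},\qquad g=\lfloor\sqrt{R/J}\rfloor .$$

These values satisfy (5), and $J\ge\frac12\min\{R,L\}$. Therefore

$$gJ\ge\tfrac12\sqrt{RJ}\ge\frac{\min\{R,\sqrt{RL}\}}{2\sqrt2}.$$

This proves (ii). □

## 7 Conclusion and Future Work

We have measured the cost of integrating ratio rules by rank alone. Under H1 and H2, the optimal distortion is now known up to constants for deterministic integrators with $k\ne2$, and for randomized integrators with any $k$.

For two deterministic rules, a gap of $\sqrt{\ln d}$ remains. Our method for removing this factor needs one rule for the first stage and two for the second. The constants in the upper bounds of Theorem 1 are large, and we have not run experiments. It would also be useful to extend the results to local rules that are only approximate eigenvectors, as they are on a finite stream.

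## Appendix

Put $\kappa=\pi/\sqrt6$. By the Cauchy–Schwarz inequality, every unit vector $m$ satisfies

$$\sum_{j,i}\frac{p_j}{i}\,|m^Tv_i^j|\le\kappa. \tag{6}$$

**Proof of Theorem 2:** All sums run over all $j$ and over $i\le t$. Define $F(y)=\sum(p_j/i)|y^Tv_i^j|$. This is the largest inner product of $y$ with a signed sum. Hence $F(y)\le\|z\|\|y\|$, which implies $z\ne0$, and $F(m)=\|z\|\le\kappa$.

Let $C^{(t)}=\sum p_j\lambda_i^jE_i^j$ have largest eigenvalue $\mu>0$, with unit eigenvector $u$. By (1), $\|C-C^{(t)}\|\le\delta_t$, so $\mu\ge\Lambda-\delta_t$.

Write $\alpha=|m^Tv_i^j|$ and $\beta=|u^Tv_i^j|$. For $s>0$,

$$\sum\frac{p_j}i\max\{\alpha,s\beta\}=\frac{F(m+su)+F(m-su)}2\le\|z\|\sqrt{1+s^2}.$$

Subtracting $F(m)=\|z\|$ gives $\sum(p_j/i)(s\beta-\alpha)_+\le\kappa s^2/2$. Since $0\le\lambda_i^j\beta\le1/i$,

$$\frac{\kappa s^2}2\ge\sum p_j\lambda_i^j\,\beta(s\beta-\alpha)\ge s\mu-\sqrt{\mu V},$$

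where the last step is Cauchy–Schwarz. Taking $s=\mu/\kappa$ yields $V\ge\mu^3/(4\kappa^2)=3\mu^3/(2\pi^2)$. □

**Proof of Lemma 1:** Put $\sigma=\sin^2\theta=\varepsilon/8$. In any round, $u$ is orthogonal to all $m_l$ and $u^TB(Q)u>\tau$. In particular, every candidate is an orthonormal system.

(i) Fix a test $A$, and write

$$a_l=m_l^TAm_l,\quad a=\sum_la_l,\quad b=u^TAu\le1,\quad c_l=m_l^TAu,\quad S=\varepsilon+a.$$

The two candidates that turn $m_l$ change $S$ to

$$S_{l\pm}=S+\sigma(b-a_l)\pm2\sqrt{\sigma(1-\sigma)}\,c_l>0 .$$

Since $c_l^2\le a_lb$, we have $S_{l+}S_{l-}\ge S^2(1+y_l)$, where

$$y_l=\frac{2\sigma b}S\Big(1-\frac{2a_l}S\Big)-\frac{2\sigma a_l}S,\qquad |y_l|\le\frac{2\sigma b}S+\frac{2\sigma a_l}S\le\frac12 .$$

As $q\ge2$, we have $q-2a/S\ge q(1-a/S)=q\varepsilon/S$. Therefore

$$\sum_ly_l\ge\frac{2q\sigma b\varepsilon}{S^2}-2\sigma,\qquad \sum_ly_l^2\le\frac{8q\sigma^2b^2}{S^2}+8\sigma^2\le\frac{q\sigma b\varepsilon}{S^2}+\sigma .$$

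Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\sum_{l,\pm}\ln\frac{S_{l\pm}}S\ge\frac{q\sigma b\varepsilon}{S^2}-3\sigma .$$

The first term on the right is nonnegative. For a neglected test it is at least $q\sigma b/(4\varepsilon)$, because $S\le2\varepsilon$. Summing over tests, the total change in $\Phi$ over the $2q$ candidates is at least

$$\sigma\Big(\frac{q\,u^TB(Q)u}{4\varepsilon}-3W\Big)>\sigma W .$$

The best candidate thus gains more than $\varepsilon W/(16q)$. Since $W\ln\varepsilon\le\Phi\le W\ln(\varepsilon+q)$, the bound on the number of rounds follows.

(ii) Write $\alpha=m_1^Tv_i^j$, $\beta=u^Tv_i^j$ and $\alpha_\pm=\alpha\cos\theta\pm\beta\sin\theta$. The function $\rho$ is even, convex and 1-Lipschitz, so $\rho(\alpha\cos\theta)\ge\rho(\alpha)-\sigma|\alpha|$.

If $\alpha^2\le\varepsilon$, then $|t|\le(1+8^{-1/2})\sqrt\varepsilon$ for all $t$ between $\alpha_-$ and $\alpha_+$. On this interval $\rho''(t)=\varepsilon(\varepsilon+t^2)^{-3/2}\ge1/(5\sqrt\varepsilon)$. Hence every test satisfies

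$$\rho(\alpha_+)+\rho(\alpha_-)-2\rho(\alpha)\ge\frac{\sigma\beta^2}{5\sqrt\varepsilon}\,\mathbf 1[\alpha^2\le\varepsilon]-2\sigma|\alpha| .$$

By (6), the total change in $\Phi$ over the two candidates exceeds $\sigma(4-2\kappa)>\sigma$. Each round therefore gains more than $\varepsilon/16$. Again by (6), $0\le\Phi-W\sqrt\varepsilon\le\kappa$. Since $16\kappa<21$, the claim follows. □

Two consequences of the stopping condition are needed below.

**Lemma 3:** Let $Q'$ be an output of TURN, with tolerance $\tau$, on tests $E_i^j$ with weights $w_{ji}$, where $(j,i)$ ranges over a set $X$.

(i) Every neglected test has $(1-\varepsilon)w_{ji}\le\tau$.

(ii) If every neglected test has $w_{ji}=p_j/i$, then $C_X=\sum_Xp_j\lambda_i^jE_i^j$ satisfies

$$\langle C_X,U\rangle\le\langle C,Q'\rangle/\varepsilon+2k\tau .$$

**Proof:** For a neglected test, $\tau\ge w_{ji}\|(I-Q')v_i^j\|^2\ge(1-\varepsilon)w_{ji}$. This is (i).

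For (ii), write $C_X=C'+C''$, where $C''$ collects the neglected terms. Then $\langle C',U\rangle\le\operatorname{tr}C'\le\langle C',Q'\rangle/\varepsilon$. By (1), $C''\preceq B(Q')$, so (3) gives $\langle C'',U\rangle\le2\langle C'',Q'\rangle+2k\tau$. Add the two bounds and use $2\le1/\varepsilon$. □

**Proof of Theorem 3:** For $k=1$, combine Lemma 1(ii) with Lemma 3(ii).

For $k=2$, run TURN with $q=2$ on the tests $E_i^j$ with $i\le1/\varepsilon$ and weights $p_j/i$. Then $W\le1+\ln(1/\varepsilon)$, and Lemma 3(ii) bounds the contribution of these pairs to $\Lambda$ by $V/\varepsilon+32W\varepsilon$. By (1), the rest of $C$ is at most $\varepsilon I$ and contributes at most $2\varepsilon$.

The case $k=d$ is trivial, so let $3\le k<d$ and follow Table 3. The projection $Q_1'$ has rank $\lfloor k/2\rfloor\ge k\varepsilon$. Hence every $s_j$ exists, and the ranks of $Q_1'$ and $Q_2$ sum to $k$.

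*The check in step 4.* All but the last of the blocks counted by $\nu_j$ have $r_l<s_j$. Thus

$$\nu_j\le1+\#\{l\text{ active}:\ \langle P^j_{r_l},Q_1'\rangle<k\varepsilon\}.$$

An active block has $\langle P^j_{r_l},Q_1\rangle>2^{l/2}k\varepsilon$. For $k\ge4$ this gives $\nu_j\le1$, so the check succeeds.

For $k=3$, the quadratic form of $P_{r_l}^j$ on the plane of $Q_1$ has an eigenvalue above $2^{l/2}k\varepsilon/2$. Let $\phi$ be the uniformly distributed angle between its eigenvector and the random line. The event $\langle P^j_{r_l},Q_1'\rangle<k\varepsilon$ requires $|\cos\phi|<\sqrt2\,2^{-l/4}$. Since $\Pr(|\cos\phi|<x)\le x$,

$$\mathbb E\nu_j\le1+\sqrt2\sum_{l\ge1}2^{-l/4}<8.5 .$$

By Markov's inequality, the check succeeds with probability at least $0.15$.

Every pair $(j,i)$ has $i>s_j$, lies in an inactive block, or belongs to $X$. We bound the three corresponding contributions to $\Lambda=\sum p_j\lambda_i^j\langle E_i^j,U\rangle$. Overlaps do no harm, since all terms are nonnegative.

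*Pairs with $i>s_j$.* These contribute at most $\sum_jp_jk\lambda^j_{s_j}$. Since $C_j\succeq\lambda^j_{s_j}P^j_{s_j}$, we have $k\varepsilon\lambda^j_{s_j}\le\langle C_j,Q_1'\rangle$. The contribution is therefore at most $V/\varepsilon$.

*Inactive blocks.* In block $l$, (1) gives $\lambda_i^j\le2^{1-l}/k$. The terms of $C$ in inactive blocks thus sum to at most $2B$, where $B=B(Q_1)$ is taken for the tests of step 2. In that step $W<2.5$ and $q\ge2k/5$. Consequently

$$\langle B,Q_1\rangle\le2.5\,\varepsilon,\qquad\|Q_1^\perp BQ_1^\perp\|\le100\,\varepsilon/k .$$

By (3), the contribution is at most $2(5\varepsilon+200\varepsilon)=410\varepsilon$.

*Pairs in $X$.* Put $\omega=1000\ell\varepsilon/k$. We first bound the total weight in step 6. Each block has $\sum1/i\le\ln2$, so the pairs with $i>k$ have weight at most $10\ln2<7$. The pairs with $i\le k$ have weight at most

$$\sum_{i\le k}\min\{1/i,h\omega\}\le1+\ln^+\min\{k,kh\omega\}\le\ell+\ln(1000\ell).$$

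The first inequality follows by comparison with $\sum_{i\le k}1/i$ and with $\int_0^k\min\{1/x,h\omega\}\,dx$. Hence $W\le14+\ell+\ln\ell\le15\ell$, and $\tau\le480\ell\varepsilon/k$.

By Lemma 3(i), a neglected test has weight at most $720\ell\varepsilon/k<\omega$, so its weight is $p_j/i$. Lemma 3(ii) now bounds the contribution of $X$ by $V/\varepsilon+960\ell\varepsilon$.

The three contributions sum to at most $2V/\varepsilon+1400\ell\varepsilon$. □

**Proof of Lemma 2:** Let the columns of $M$ be an orthonormal basis of the range of $Q_0$. Let $G$ be a $d\times k$ matrix with independent $N(0,1/d)$ entries, and put $Y=M+G$. We draw $G$ until

$$\|G\|\le8,\qquad\sum_jp_j\max_r\frac{\|P_r^jG\|_F^2}r\le\frac{16k}d,\qquad\sum_jp_j\min_r\frac{\|P_r^jY\|_F^2}r\ge\frac k{500d}. \tag{7}$$

These conditions depend only on the reports. We show that each fails with probability at most $1/4$.

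A $d\times k$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt d+\sqrt k$ (Davidson and Szarek 2001, Theorem II.13). Thus $\mathbb E\|G\|\le2$, and Markov's inequality handles the first condition.

For each $j$, the numbers $\|P_r^jG\|_F^2/r$ are running means of independent, identically distributed variables with second moment $(k^2+2k)/d^2\le3k^2/d^2$. They form a reverse martingale. Doob's $L^2$ maximal inequality bounds their expected maximum by $2\sqrt3\,k/d<4k/d$. Markov's inequality then handles the second condition.

For the third condition, $d\|P_r^jY\|_F^2$ is a sum of $rk$ squares of independent Gaussian variables of variance 1. Whatever its mean, such a variable $Z$ satisfies $\mathbb Ee^{-sZ^2}\le(1+2s)^{-1/2}$ for $s>0$. The exponential Markov inequality with $s=125$ gives

$$\Pr\Big(\|P_r^jY\|_F^2\le\frac{rk}{250d}\Big)\le\Big(\frac e{250}\Big)^{rk/2}\le9^{-r}.$$

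Call a source bad if this event occurs for some $r$. The expected weight of the bad sources is at most $1/8$. With probability at least $3/4$ their weight is at most $1/2$, and then the third condition holds.

Now assume (7). Let $Q$ be a rank-$k$ projection whose range contains the columns of $Y$. Since $\|Y\|\le9$, we have $YY^T\preceq81Q$.

For any consistent $C$, put $S=\|C^{1/2}Y\|_F^2$. By (2) and (7), $S\ge k/(500d)$ and $\|C^{1/2}G\|_F^2\le16k/d$. Since $M=Y-G$,

$$\langle C,Q_0\rangle+\frac kd\le2S+\frac{33k}d\le16502\,S\le16502\cdot81\,\langle C,Q\rangle .\qquad□$$

**Proof of Theorem 1:** The lower bounds follow from Theorem 4, noting that $T\asymp\min\{h,\sqrt d\}$ when $k\le3$. For the upper bounds, it suffices to attain each term of each minimum by a separate integrator.

*Bounds from Theorem 3.* Choose $\varepsilon=1/(3d^{2/3})$ for $k=1$, $\varepsilon=1/(3\sqrt{d\ln d})$ for $k=2$, and $\varepsilon=1/(3\sqrt{RL})$ for $k\ge3$. In the last case $\ell\le L$. In all three cases Theorem 3 gives

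$$\Lambda\lesssim\frac1\varepsilon\Big(V+\frac kd\Big).$$

Applying Lemma 2 to the output yields distortion $O(1/\varepsilon)$. Lemma 2 alone yields distortion $O(R)$, since $\Lambda\le1$.

*Bounds in terms of $h$.* Observe that $\Lambda\le\sum_jp_j\sum_{i\le k}\lambda_i^j$. Hence, if $\langle E_i^j,Q\rangle\ge\eta$ for all $j$ and all $i\le k$, then $V\ge\eta\Lambda$.

For $k\ge2$, run TURN with $q=k$ on these $hk$ tests, with weights $1/(hk)$ and $\varepsilon=1/(18h)$. Then $\tau=16/(18hk)<(1-\varepsilon)/(hk)$, so Lemma 3(i) shows that no test is neglected. The distortion is at most $18h$.

For $k=1$, use Bang's sign argument. Start from any signed sum $z=\sum_j\xi_jv_1^j$, and flip a sign whenever $\xi_jz^Tv_1^j<1/2$. Each flip increases $\|z\|^2$ by more than 2, while $\|z\|\le h$. After at most $h^2/2$ flips, $m=z/\|z\|$ satisfies $|m^Tv_1^j|\ge1/(2h)$ for all $j$. The distortion is at most $4h^2$. This completes (a)–(c).

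*Randomized integrators.* For $k\ge3$, part (d) follows from (b). For $k\le2$ and $d\ge3$, compute three orthonormal rules by (b) and keep a uniformly random subset of size $k$. This retains at least one third of their explained variance in expectation, and the optimum for $k$ rules is at most the optimum for three. The distortion is therefore $O(\min\{h,\sqrt d\})$. For $d\le2$, Lemma 2 gives constant distortion.

Finally, $1/\varepsilon$ is polynomially bounded in $d$ and $h$ in every case, and every sampling step succeeds with probability at least $0.15$. The claim about running time follows from Lemma 1. □
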